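# How Many Support Vector Sets Must Be Enumerated before the Classifier Changes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanamori, Hara, Ishihata and Arimura (2019) list the support vector machines (SVMs) trained on subsets of a dataset in descending order of the dual objective, so that a user can look for a more accurate or fairer model. We prove lower bounds on how far down this list the user must go. For every kernel and dataset, the weight vector of the $K$-th model is within $CD(1+\log_2K)$ of the first, where $C$ is the regularization parameter and $D$ is the diameter of the data. The leading constant is optimal within a factor of two. For linear SVMs on $n$ noisy random examples, we determine the objective gap of the $K$-th model with its exact constant, and show that the first substantially different classifier has rank $\exp(\Theta(\sqrt{n/C}))$. When $C\to0$, we also determine the limit shape of the top-$K$ models throughout this transition. The bounds concern the list itself, so no faster enumeration algorithm avoids them.

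## 1 Introduction

A learned model is often judged by criteria that its training objective does not express. Model enumeration responds by offering the user many good models. For SVMs, Kanamori et al. (2019) proposed the algorithm EnumSV, which lists models with distinct support vectors by their dual objective values. Among the first 50 models, they found some with lower test loss than the optimum, and some that reduced the unfairness caused by injected labels.

In this paper, we ask how much can be gained by enumerating further. Two effects limit the gain.

- **Bounded influence.** Each multiplier is at most $C$, so a distant model requires many changes. We show that the partial changes produce exponentially many models of earlier rank.
- **A crowded margin.** On noisy data, many examples lie near the margin. They can enter or leave the support in very many ways at almost no cost in the objective.

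#### Contributions

1. For any kernel and dataset, a model whose weight vector is at distance $\varepsilon$ from the optimal one has rank at least $2^{\varepsilon/(CD)-1}$ (Theorem 1).
2. For noisy random data and $\ln n\ll\ln K\ll n$, the objective gap of the $K$-th model is
$$(1+o(1))\,\frac{3C(\ln K)^2}{2\pi^2\rho n},$$
where $\rho$ is the density of examples at the margin (Theorem 2).
3. In the same setting, the top-$K$ models collapse to one point when $\ln K\ll\sqrt{n/C}$, and fill an explicit convex body when $\sqrt{n/C}\ll\ln K\ll n$ (Theorem 3). For fixed $C$, it is necessary and sufficient to list $\exp(\Theta(\sqrt n))$ models to change a small constant fraction of the predictions (Corollary 1).

#### Related Work

*Model enumeration* by the method of Lawler (1972) was developed for the Lasso by Hara and Maehara (2017), and for SVMs by Kanamori et al. (2019), the closest work to ours. Studies of Rashomon sets (Semenova et al., 2022) measure the set of nearly optimal predictors, whereas we count supports ranked by the dual objective. The exponential lower bound of Gärtner et al. (2012) concerns solution paths, on which $C$ varies.

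*Stability* (Bousquet and Elisseeff, 2002) bounds the effect of deleting one example. EnumSV reaches its $K$-th model by at most $K-1$ deletions, so stability gives a distance bound linear in $K$. We make it logarithmic by combining a refined stability argument with random sampling in the style of Clarkson and Shor (1989). We know of no earlier sublinear bound in the rank.

*Asymptotics of the optimal linear SVM* were obtained by Koo et al. (2008), whose Hessian involves the same margin measure as ours. Our count has the form of the partition asymptotics of Hardy and Ramanujan (1918). Counting with independent Fermi–Dirac variables is classical for partitions (Vershik, 1996). A recent preprint (arXiv:2612.11257) also relates SVMs to Fermi systems, through an entropy-smoothed dual.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The notation $a_n\ll b_n$ means $a_n/b_n\to0$. A dataset consists of examples $(x_j,y_j)$, $j\in[n]$, with $y_j=\pm1$.

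### 2.1 Support Vector Machines (SVM)

Let $\phi$ be a feature map of the kernel, and let $C>0$. For $\alpha\in\mathbb R^n$, put
$$w(\alpha)=\sum_j\alpha_jy_j\phi(x_j),\qquad f(\alpha)=\sum_j\alpha_j-\tfrac12\|w(\alpha)\|^2 .$$
For $I\subseteq[n]$, let $\mathcal F(I)$ consist of the $\alpha\in[0,C]^n$ with $\sum_j\alpha_jy_j=0$ and $\operatorname{supp}\alpha\subseteq I$. Let $\mathrm{SVM}(I)$ be the set of maximizers of $f$ on $\mathcal F(I)$.

The *slack* of example $j$ at $(w,b)$ is $1-y_j(\langle w,\phi(x_j)\rangle+b)$. We use standard duality (Cristianini and Shawe-Taylor, 2000). A vector $\alpha\in\mathcal F(I)$ lies in $\mathrm{SVM}(I)$ if and only if, for some $b$, the slacks at $(w(\alpha),b)$ satisfy
$$\text{slack}_j>0\Rightarrow\alpha_j=C,\qquad \text{slack}_j<0\Rightarrow\alpha_j=0\qquad(j\in I).\tag{1}$$
For each $\alpha\in\mathrm{SVM}(I)$, these pairs $(w(\alpha),b)$ are exactly the minimizers of
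$$P_I(w,b)=\tfrac12\|w\|^2+C\sum_{j\in I}(\text{slack}_j)_+ ,$$
and $\min P_I=f(\alpha)$.

We call a threshold $b$ *admissible* for $\alpha$ if (1) holds with $I=\operatorname{supp}\alpha$. Every optimal threshold returned together with $\alpha$ is admissible.

## 3 Problem Formulation

A *solver* is a map $\mathcal A$ with $\mathcal A(I)\in\mathrm{SVM}(I)$ for all $I$. Its distinct values are the *models*. We list them as $\alpha^{(1)},\alpha^{(2)},\dots$ in non-increasing order of $f$, breaking ties arbitrarily. Kanamori et al. assume that $\operatorname{supp}\mathcal A(I)\subseteq J\subseteq I$ implies $\mathcal A(J)=\mathcal A(I)$, and then this is the list of their enumeration problem. Our proofs do not need that assumption.

**Definition 1.** Let $\hat\alpha=\alpha^{(1)}$. The *gap* of $\alpha$ is $\operatorname{gap}(\alpha)=f(\hat\alpha)-f(\alpha)$. The number of models with gap at most $\delta$ is $N(\delta)$.

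**Problem 1.** Determine how far the first $K$ models can differ from $\hat\alpha$ in objective value, in parameters, and in predictions.

Fix a minimizer $\hat\theta=(\hat w,\hat b)$ of $P_{[n]}$, and let $\xi_j$ be the slack of example $j$ at $\hat\theta$. We use the following elementary identity.

**Lemma 1.** For every $\alpha\in\mathcal F([n])$,
$$\operatorname{gap}(\alpha)=\tfrac12\|w(\alpha)-\hat w\|^2+\sum_j|\alpha_j-\hat\alpha_j|\,|\xi_j| .$$

*Proof.* Expand $f$ around $\hat\alpha$ and use $\sum_j(\alpha_j-\hat\alpha_j)y_j=0$. The linear part of the gap is $\sum_j(\hat\alpha_j-\alpha_j)\xi_j$, and each of its terms is nonnegative by (1). □

## 4 Arbitrary Datasets

In this section, the kernel, dataset and solver are arbitrary. Let $D=\max_{i,j}\|\phi(x_i)-\phi(x_j)\|>0$.

### 4.1 A stability lemma

We first show that a large change of the weight vector forces many *specific* examples to be missing.

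**Lemma 2.** Let $J\subseteq J'$, $\gamma\in\mathrm{SVM}(J)$ and $\alpha\in\mathrm{SVM}(J')$. Put $\Delta=w(\alpha)-w(\gamma)$ and $m=\lceil\|\Delta\|/(CD)\rceil$. For each label $y$, list the indices of that label in $\operatorname{supp}\alpha\setminus\operatorname{supp}\gamma$ by decreasing $y\langle\Delta,\phi(x_j)\rangle$, breaking ties by index. Then one of the two lists has at least $m$ entries, and its first $m$ entries lie outside $J$.

*Proof.* We may assume $\Delta\ne0$. Put $u_j=\langle\Delta,\phi(x_j)\rangle$ and $c_j=y_j(\alpha_j-\gamma_j)$. Take thresholds $b_\alpha,b_\gamma$ satisfying (1) on $J'$ and $J$, and let $\sigma_0=b_\gamma-b_\alpha$.

If $j\in J$ and $\alpha_j>\gamma_j$, then the slack of $j$ is nonnegative for $\alpha$ and nonpositive for $\gamma$. The reverse holds if $\alpha_j<\gamma_j$. Hence $c_j(u_j-\sigma_0)\le0$ for $j\in J$.

Let $\sigma$ be the point of $[\min_ju_j,\max_ju_j]$ nearest to $\sigma_0$. Each $u_j-\sigma$ is zero or has the sign of $u_j-\sigma_0$. Since also $\sum_jc_j=0$, we have
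$$\|\Delta\|^2=\sum_jc_j(u_j-\sigma),\qquad c_j(u_j-\sigma)\le0\quad(j\in J).$$

Let $E_y$ be the initial segment of the list for label $y$ on which $y(u_j-\sigma)>0$. Its members contribute positive terms, so they lie outside $J$. Conversely, a positive term has $j\notin J$, hence $\gamma_j=0$ and $j\in E_+\cup E_-$. Therefore
$$\|\Delta\|^2\le C|E_+|(\max_ju_j-\sigma)+C|E_-|(\sigma-\min_ju_j)\le CD\|\Delta\|\max(|E_+|,|E_-|).$$
Thus one of the two segments has at least $m$ entries. □

### 4.2 The lower bound

From Lemma 2, we obtain our first main result.

**Theorem 1.** For every rank $K$,
$$\|w(\alpha^{(K)})-w(\alpha^{(1)})\|\le CD\,(1+\log_2K).$$

*Proof.* Write $\beta=\alpha^{(K)}=\mathcal A(I)$ and $t=\|w(\beta)-\hat w\|/(CD)$. Form $J\supseteq I$ by including each index outside $I$ independently with probability $1/2$. If $f(\mathcal A(J))>f(\beta)$, then $\mathcal A(J)$ precedes $\beta$ in the list. Otherwise $\beta\in\mathrm{SVM}(J)$. In both cases, $\mathrm{SVM}(J)$ contains one of the first $K$ models.

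Fix a model $\gamma$ that lies in $\mathrm{SVM}(J)$ with positive probability, and put
$$m_1=\Big\lceil\frac{\|w(\gamma)-w(\beta)\|}{CD}\Big\rceil,\qquad m_2=\Big\lceil\frac{\|\hat w-w(\gamma)\|}{CD}\Big\rceil .$$
Then $m_1+m_2\ge t$. The event $\gamma\in\mathrm{SVM}(J)$ has two consequences.

- The set $J$ contains $\operatorname{supp}\gamma\setminus I$. This set has at least $m_1$ elements, by Lemma 2 applied to $I\subseteq J$.
- The set $J$ avoids one of at most two sets of size $m_2$, by Lemma 2 applied to $J\subseteq[n]$. These sets depend only on $\hat\alpha$ and $\gamma$, and are disjoint from $\operatorname{supp}\gamma$.

Hence the event has probability at most $2^{-m_1}\cdot2\cdot2^{-m_2}\le2^{1-t}$. Summing over the first $K$ models gives $1\le K2^{1-t}$. □

In the normalization $C=1/(\lambda n)$, moving the weight vector by $\varepsilon$ thus requires $K\ge2^{\varepsilon\lambda n/D-1}$.

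**Tightness.** Take the linear kernel on $\mathbb R$, with $n/2$ positive examples at $D/2$ and $n/2$ negative examples at $-D/2$, where $nCD^2<4$. By (1), the optimum is $(C,\dots,C)$, and $\hat w=nCD/2$. The zero model has some rank $K\le2^n$, so its distance from the optimum is at least $\frac12CD\log_2K$.

## 5 Noisy Datasets

For fixed $C$, Theorem 1 does not improve as $n$ grows. In this section, we show that noise gives a much stronger bound, and we match it by a construction.

### 5.1 The setting

We use the linear kernel in a fixed dimension $d\ge2$. Write $z=y(x,1)$ and $\theta=(w,b)$, so that the slack is $1-\theta\cdot z$.

**Assumption 1.**

1. The examples are the first $n$ terms of an i.i.d. sequence, with $\Pr(x\in A,\ y=\pm1)=\int_Ap_\pm$. Both $p_\pm$ are continuous and positive on a compact convex set $\mathcal X\subset\mathbb R^d$, and vanish outside it.
2. The risk $Q(\theta)=\mathbb E(1-\theta\cdot z)_+$ has a minimizer $\theta^\circ=(w^\circ,b^\circ)$ whose two margins $\langle w^\circ,x\rangle+b^\circ=\pm1$ both meet the interior of $\mathcal X$.
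3. The parameter $C=C_n$ satisfies $nC\to\infty$ and $\bar C:=\limsup C_n<\infty$.
4. The solver returns an extreme point of $\mathrm{SVM}(I)$.

The last condition only concerns ties. For instance, the lexicographically smallest optimum satisfies both this condition and the assumption of Kanamori et al.

Let $\nu$ be the measure on $\{z:\theta^\circ\cdot z=1\}$ with density $p_y(x)/\|w^\circ\|$ with respect to $(d-1)$-dimensional volume on each margin. Its total mass $\rho>0$ is the density of $\theta^\circ\cdot z$ at $1$. Its support spans $\mathbb R^{d+1}$, because an affine function vanishing on relatively open parts of both margins is zero.

For example, let $x$ be uniform on $[-1,1]^d$, with $\Pr(y=1\mid x)=(2+x_1)/4$. Symmetry reduces the minimization of $Q$ to one variable. The margins are $x_1=\pm(\sqrt3-1)$, and $\rho=1/2$.

We use two standard facts.

**Convexity.** Suppose that finite convex functions on a Euclidean space converge on a dense set to a finite convex function with a unique minimizer. Then the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8), so the minimizers and minimum values converge. Passing to subsequences gives the same statement for convergence in probability.

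**Relative deviations.** For a class of sets of finite VC dimension, there is a constant $c$ such that, almost surely, for all large $n$ and all $A$ in the class,
$$\big|\#\{j:z_j\in A\}-n\Pr(A)\big|\le c\big(\sqrt{n\Pr(A)\ln n}+\ln n\big).\tag{2}$$
This follows from Theorem 5.1 of Boucheron et al. (2005) and the Borel–Cantelli lemma.

We also use the function $H(s,a)=(s-a)_+-s_++a\mathbf 1[s>0]$. It is nonnegative, equals $|s-a|$ for $s$ strictly between $0$ and $a$, and vanishes outside the closed interval between them. Hence $\int H(s,a)\,ds=a^2/2$.

**Lemma 3.** Almost surely, the following statements hold.

(a) $\hat\theta\to\theta^\circ$.

(b) For each $\eta>0$ there is $c>0$ such that, for large $n$, every ball of radius $\eta$ in $\mathcal X$ contains at least $cn$ examples of each label.

(c) For every sequence $L$ with $\ln n\ll L\ll n$, the scaled slacks $s_j=n\xi_j/L$ satisfy
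$$\frac1L\sum_jg(s_j,z_j)\to\iint g(s,z)\,ds\,d\nu(z).$$
Here $g$ is any bounded measurable function that vanishes for large $|s|$ and is continuous $(ds\otimes\nu)$-almost everywhere, or $g=\ln(1+e^{-|s|})$.

*Proof.* (a) The risk $Q$ is differentiable at $\theta^\circ$ with zero gradient, so
$$Q(\theta^\circ+v)-Q(\theta^\circ)=\mathbb E\,H(1-\theta^\circ\cdot z,\ v\cdot z).$$
If $v\ne0$, then $v\cdot z\ne0$ at some margin point interior to $\mathcal X$. Near that point, the integrand is positive on one side of the margin. Thus $\theta^\circ$ is the unique minimizer. By the strong law, $P_{[n]}/(nC)\to Q$ at all rational points, and the convexity fact applies.

(b) Each such ball contains an axis-parallel cube of fixed size. Apply (2) to boxes.

(c) Assume without loss of generality that $w^\circ_1\ne0$. For each label, use the scaled slack $s$ at $\hat\theta$ and the last $d-1$ coordinates $x'$ of $x$ as coordinates. For a bounded interval $U$, a box $V$ and a fresh example,
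$$\frac nL\Pr(s\in U,\ z\in V)=\sum_y\int_U\int\mathbf 1[z\in V]\,\frac{p_y(x)}{|\hat w_1|}\,dx'\,ds.\tag{3}$$
For fixed $(s,x')$, the point $x$ tends to a margin of $\theta^\circ$. Each margin meets $\partial\mathcal X$ in a set of $(d-1)$-volume zero. By dominated convergence, (3) tends to $|U|\nu(V)$ whenever $\nu(\partial V)=0$.

Apply (2) to intersections of slabs and boxes. Since $L\gg\ln n$, the empirical measure giving mass $1/L$ to each $(s_j,z_j)$ has the same limit on $U\times V$. It therefore converges vaguely to $ds\otimes\nu$, which proves the first case.

Equations (2) and (3) also give $\#\{j:|s_j|\le a\}=O(La)$, uniformly in $a\ge1$. This controls the tails for $g=\ln(1+e^{-|s|})$. □

From now on, we fix a data sequence for which Lemma 3 holds. All results below therefore hold almost surely.

### 5.2 The number of models

Throughout this subsection, let $\ln n\ll L\ll n$ and
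$$\delta=\frac{\pi^2\rho}{6}\cdot\frac{CL^2}{n}.$$
We use the integrals $\int_0^\infty\ln(1+e^{-s})\,ds=\int_0^\infty\frac{s}{1+e^s}\,ds=\frac{\pi^2}{12}$. An index $j$ is *free* in $\alpha$ if $0<\alpha_j<C$.

**Lemma 4 (upper bound).** Every model has at most $d+1$ free indices, and $\ln N(\delta)\le(\pi^2/3+o(1))\rho L$.

*Proof.* Let $\alpha=\mathcal A(I)$ have free set $F$, and let $\theta$ minimize $P_I$. By (1), $\theta\cdot z_j=1$ on $F$. A linear dependence $\sum_Fe_jz_j=0$ would therefore give $\sum_Fe_j=0$. Then $\alpha\pm te$ would both be optimal for small $t$, contradicting extremality. So the $z_j$, $j\in F$, are linearly independent, and $|F|\le d+1$.

Suppose that a model $\alpha'$, with primal solution $\theta'$, has the same free set and agrees with $\alpha$ outside it. Then
$$\sum_{j\in F}(\alpha_j-\alpha_j')z_j=(w(\alpha)-w(\alpha'),\,0).$$
The inner product with $\theta-\theta'$ gives $w(\alpha)=w(\alpha')$, and independence gives $\alpha=\alpha'$. Hence a model is determined by $F$ and
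$$G=\{j\notin F:\alpha_j\ne C\,\mathbf 1[\xi_j>0]\}.$$

If its gap is at most $\delta$, Lemma 1 gives $\sum_G|s_j|\le\pi^2\rho L/6$. Weighting each set $G$ by $\exp(-\sum_G|s_j|)$, we obtain
$$N(\delta)\le(n+1)^{d+1}\,e^{\pi^2\rho L/6}\prod_j(1+e^{-|s_j|}).$$
By Lemma 3(c), the product is $\exp((\pi^2/6+o(1))\rho L)$. □

For the converse, we delete examples near the margin at random. We show that retraining keeps the gap small, and that the new support records almost all of the random choices.

**Lemma 5 (lower bound).** $\ln N(\delta)\ge(\pi^2/3-o(1))\rho L$.

*Proof.* Fix $\Lambda>1$ and put $q(s)=\mathbf 1[|s|\le\Lambda]/(1+e^s)$. Form $J$ by deleting each $j$ independently with probability $q(s_j)$. All probabilities in this proof refer to $J$.

*Step 1: the scaled objective.* Consider the convex function
$$\Psi_n(u)=\frac n{CL^2}\Big(P_J\big(\hat\theta+\tfrac Lnu\big)-f(\hat\alpha)\Big),\qquad u=(u_w,u_b).$$
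We have $(\hat w,0)=\sum_j\hat\alpha_jz_j$, and $\hat\alpha_j=C\,\mathbf 1[\xi_j>0]$ except at the $o(L)$ indices with $\xi_j=0$. So for fixed $u$,
$$\Psi_n(u)=\frac{\|u_w\|^2}{2nC}+\frac1L\sum_jH(s_j,u\cdot z_j)-\frac1L\sum_{j\notin J}(s_j-u\cdot z_j)_++o(1).$$
The first term tends to zero, and the third has variance $O(1/L)$. By Lemma 3(c), $\Psi_n(u)$ converges in probability to
$$\Psi(u)=\int\psi(u\cdot z)\,d\nu(z),\qquad\text{where}\quad \psi(a)=\frac{a^2}2-\int q(s)(s-a)_+\,ds .$$

*Step 2: the gap.* The derivative $\psi'(a)=a+\int_a^\infty q$ is strictly increasing. Since $q(s)+q(-s)=1$ on $[-\Lambda,\Lambda]$, we get $\psi'(-\Lambda)=0$ and
$$\psi(-\Lambda)=-2\int_0^\Lambda\frac{s\,ds}{1+e^s}>-\frac{\pi^2}6 .$$
The support of $\nu$ spans $\mathbb R^{d+1}$, and $\theta^\circ\cdot z=1$ on it. Hence $\Psi$ has the unique minimizer $-\Lambda\theta^\circ$, with value $\rho\psi(-\Lambda)$. By the convexity fact, minimizers $u_n$ of $\Psi_n$ tend to $-\Lambda\theta^\circ$ in probability. Moreover, with probability tending to one,
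$$\operatorname{gap}(\mathcal A(J))=-\frac{CL^2}n\min\Psi_n\le\delta.$$

*Step 3: the support.* Let $W=\{j:1-\Lambda\le s_j\le\Lambda\}$. Uniformly on $W$, we have $\theta^\circ\cdot z_j\to1$. With probability tending to one, the slack of every $j\in W$ after retraining is therefore
$$\tfrac Ln(s_j-u_n\cdot z_j)=\tfrac Ln(s_j+\Lambda+o(1))>0 .$$
By (1), it follows that $W\cap\operatorname{supp}\mathcal A(J)=W\cap J$.

*Step 4: counting.* The choice made for $j\in W$ has entropy $h(s_j)$, where
$$h(s)=\frac{|s|}{1+e^{|s|}}+\ln(1+e^{-|s|}).$$
The negative log-probability of the observed pattern $W\cap J$ is a sum of $O(L)$ independent bounded terms. By Lemma 3(c) and Chebyshev's inequality, it equals $\rho L\int_{1-\Lambda}^\Lambda h+o(L)$ with probability tending to one.

Consider the outcomes on which this estimate and the conclusions of Steps 2 and 3 all hold. They have total probability $1-o(1)$, so they include at least $\exp(\rho L\int_{1-\Lambda}^\Lambda h-o(L))$ patterns. Different patterns give different supports, all with gap at most $\delta$. Finally, let $\Lambda\to\infty$ and use $\int_{\mathbb R}h=\pi^2/3$. □

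Lemmas 4 and 5 together give our second main result.

**Theorem 2.** If $(\ln n)^2\ll n\delta/C\ll n^2$, then
$$\ln N(\delta)=(1+o(1))\,\pi\sqrt{\frac{2\rho n\delta}{3C}}.$$
Consequently, if $\ln n\ll\ln K\ll n$, then
$$\operatorname{gap}(\alpha^{(K)})=(1+o(1))\,\frac{3C(\ln K)^2}{2\pi^2\rho n}.$$

*Proof.* For the first formula, express $L$ in terms of $\delta$ in Lemmas 4 and 5. For the second, put $\delta=3C(\ln K)^2/(2\pi^2\rho n)$. For each fixed $\eta\in(0,1)$ and large $n$, the first formula gives $N((1-\eta)\delta)<K\le N((1+\eta)\delta)$. □

Thus $\ln N(\delta)$ is asymptotic to the logarithm of the number of partitions of the integer $\lfloor\rho n\delta/C\rfloor$.

### 5.3 Top-$K$ Enumeration

We now locate the first $K$ models in parameter space. Define
$$Z=\{z=y(x,1):x\in\mathcal X,\ y=\pm1,\ \theta^\circ\cdot z\le1\},$$
$$\mathcal B=\{\theta:\theta\cdot z\le1\text{ for all }z\in Z\},\qquad\mathcal B(r)=\{\theta\in\mathcal B:\|w-w^\circ\|\le r\}.$$
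So $\mathcal B$ consists of the parameters that keep a nonnegative slack wherever $\theta^\circ$ has one. It is closed and convex. It is bounded because $Z$ contains both $\pm(x,1)$ for all $x\in\mathcal X$ between the margins. Testing one point on each margin shows that $\mathcal B(0)=\{\theta^\circ\}$.

**Lemma 6.** Let $\theta_n$ be the parameters of models with gap $o(nC)$, taken with any admissible thresholds. Then $(\theta_n)$ is bounded, and all its limit points lie in $\mathcal B$.

*Proof.* Fix $z=y(x,1)$ with $x$ interior to $\mathcal X$ and $\theta^\circ\cdot z<1$, and fix a small $\eta>0$. By Lemma 3, there are $\Omega(n)$ examples of label $y$ within distance $\eta$ of $x$, and their slacks $\xi_j$ exceed a positive constant. If none of them were in the support of the model, Lemma 1 would give gap $\Omega(nC)$. So one of them is, and it satisfies $\theta_n\cdot z_j\le1$. Hence, for large $n$,
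$$\theta_n\cdot z\le1+\eta\|\theta_n\|.$$

Apply this with both labels at $d+1$ affinely independent interior points strictly between the margins. It gives $\|\theta_n\|\le c(1+\eta\|\theta_n\|)$ with $c$ independent of $\eta$, which proves boundedness. Letting $\eta\to0$ shows that each limit point satisfies $\theta\cdot z\le1$ on a dense subset of $Z$, and hence on $Z$. □

The next lemma constructs a model of bounded gap near each interior point of $\mathcal B$.

**Lemma 7.** Let $\theta'=(w',b')$ satisfy $\theta'\cdot z<1$ on $Z$. For large $n$, there are models $\alpha$, with $b'$ admissible, such that $w(\alpha)\to w'$ and
$$\operatorname{gap}(\alpha)\le\tfrac12\|w'-w^\circ\|^2+2C+o(1).$$

*Proof.* By compactness, there is $\eta_0>0$ such that $\theta'\cdot z\le1-\eta_0$ whenever $x\in\mathcal X$ and $\theta^\circ\cdot z\le1+\eta_0$. Fix interior points $x_\pm$ of $\mathcal X$ on the two margins, and put $\zeta_\pm=\pm(x_\pm,1)$. Then $\theta^\circ\cdot\zeta_\pm=1$.

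*Step 1: the required change.* Let
$$T_0=\{j:\hat\alpha_j=C\},\qquad v=\frac{(w',0)}C-\sum_{j\in T_0}z_j.$$
The last coordinate of $v$ is an integer. Since $\hat\alpha$ has at most $d+1$ free indices, $\|v\|=O(1/C)$. Choose integers $m_\pm$ with
$$m_+-m_-=v_{d+1},\qquad \tau:=\theta^\circ\cdot v-m_+-m_-\in[0,2).$$
Then $v-m_+\zeta_+-m_-\zeta_-=(u,0)$, where $\|u\|=O(1/C)$ and $\langle w^\circ,u\rangle=\tau$.

Let $m=\lceil M/C\rceil$ for a constant $M$. Take $M$ so large that $\tau/m\le\eta_0/2$ and that $x_++u/m$ stays in a fixed compact subset of the interior of $\mathcal X$. With $\zeta'=(x_++u/m,1)$, we have
$$v=(m_+-m)\zeta_++m_-\zeta_-+m\zeta',\qquad\theta^\circ\cdot\zeta'=1+\tau/m.$$
This writes $v$ as a signed sum of $O(1/C)$ copies of three points, in which $\zeta'$ occurs only with a plus sign.

*Step 2: choosing examples.* Fix a small $\eta>0$. Replace each copy by a distinct example of the same label within distance $\eta$, as follows. For a plus sign, take one whose value of $\theta^\circ\cdot z$ is larger by at least $\eta\|w^\circ\|/4$. For a minus sign, take one whose value is smaller by at least that amount. Each of these regions contains a ball of radius $\eta/4$, so Lemma 3(b) and $n\gg1/C$ supply enough examples.

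For large $n$, the examples of the first kind have $\xi_j<0$ and lie outside $T_0$. Those of the second kind have $\xi_j>0$ and lie in $T_0$. Obtain $T$ from $T_0$ by adding the former and removing the latter, and let $\alpha=C\mathbf 1_T$.

*Step 3: verification.* Labels were matched exactly, so $\sum_j\alpha_jy_j=0$. Also $\|w(\alpha)-w'\|=O(\eta)$. For small $\eta$ and large $n$, every $j\in T$ has $\theta^\circ\cdot z_j\le1+\eta_0$. Its slack at $(w(\alpha),b')$ is then at least $\eta_0-O(\eta)>0$. By (1), $\mathrm{SVM}(T)=\{\alpha\}$. Thus $\alpha$ is a model and $b'$ is admissible.

In Lemma 1, the free indices of $\hat\alpha$ contribute nothing. The added and removed examples contribute at most $Cm(\tau/m)+O(\eta)\le2C+O(\eta)$. The implied constants do not depend on $\eta$, so letting $\eta\to0$ slowly completes the proof. □

Let $\mathrm{Top}(K)$ be the set of pairs $(w(\alpha^{(k)}),b)$ with $k\le K$ and $b$ admissible for $\alpha^{(k)}$.

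**Theorem 3.** Suppose that $\ln K\ll n$ and $\ln K/\sqrt{n/C}\to\kappa\in[0,\infty]$. Put $r=\frac\kappa\pi\sqrt{3/\rho}$.

1. $\mathrm{Top}(K)$ lies in an $o(1)$-neighborhood of $\mathcal B(r)$.
2. If $r^2>4\bar C$, then $\mathcal B\big(\sqrt{r^2-4\bar C}\big)$ lies in an $o(1)$-neighborhood of $\mathrm{Top}(K)$.

In particular, $\mathrm{Top}(K)$ converges in Hausdorff distance to $\{\theta^\circ\}$ if $\kappa=0$, and to $\mathcal B$ if $\kappa=\infty$. If $C\to0$, it converges to $\mathcal B(r)$ for every $\kappa$.

*Proof.* Note that $\ln n\ll\sqrt{n/C}\ll n$. By Theorem 2, together with monotonicity when $\kappa=0$, the gap of $\alpha^{(K)}$ tends to $r^2/2$ and is $o(nC)$. Lemmas 1 and 6 now give the first claim.

For the second, let $r'=\sqrt{r^2-4\bar C}$. Suppose that $\theta'\cdot z<1$ on $Z$ and $\|w'-w^\circ\|<r'$. Then the models of Lemma 7 eventually have smaller gap than $\alpha^{(K)}$, so the distance from $\theta'$ to $\mathrm{Top}(K)$ tends to zero. Such points $\theta'$ are dense in $\mathcal B(r')$: move any of its points slightly towards $\theta^\circ$, and then by a much smaller amount towards $0$. Compactness makes the approximation uniform. □

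### 5.4 Predictions and false data injection

Give each model any admissible threshold. Let $K_\varepsilon$ be the first rank whose classifier disagrees with that of $\alpha^{(1)}$ on a set of inputs of probability at least $\varepsilon$.

**Corollary 1.** There is $\varepsilon_0>0$, depending only on the distribution, such that for every fixed $\varepsilon\in(0,\varepsilon_0)$,
$$\ln K_\varepsilon=\Theta\big(\sqrt{n/C}\big).$$

*Proof.* Let $e(\theta)$ be the probability that $\theta$ and $\theta^\circ$ predict differently. This function is continuous wherever $w\ne0$. By Theorem 3 with $\kappa=0$, the parameters of the first model tend to $\theta^\circ$.

For small $r>0$, we have $e<\varepsilon/2$ on a neighborhood of $\mathcal B(r)$. The first claim of Theorem 3 then gives the lower bound.

For the upper bound, choose $w'$ linearly independent of $w^\circ$ and so short that Lemma 7 applies to $(w',0)$. The resulting models have bounded gap, so their ranks are $\exp(O(\sqrt{n/C}))$ by Theorem 2. Whichever thresholds they receive, Lemma 6 shows that their limit points have the form $(w',b)\in\mathcal B$. The decision boundary of $\theta^\circ$ meets the interior of $\mathcal X$ and is not parallel to that of $(w',b)$. So $e$ is positive on this compact set of parameters, and we take $\varepsilon_0$ to be its minimum there. □

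For $\ln K\ll\sqrt{n/C}$, Theorem 3 shows that all of the first $K$ models have the same expected hinge loss and error rate up to $o(1)$. The same holds for demographic parity between any two fixed groups of positive probability. This also applies when training labels are flipped at random, provided that the corrupted distribution satisfies Assumption 1. Any unfairness that such an injection gives the optimal model is then shared, up to $o(1)$, by all of the first $K$ models.

These asymptotic statements do not contradict the experiments of Kanamori et al., whose injected training set had 100 examples. They show that, under Assumption 1, the gain from any polynomially long list vanishes as the sample grows.

## 6 Conclusion

We showed that ranking SVMs by their dual objective puts very many nearly identical models ahead of the first different one. On every dataset, the weight vector moves at most logarithmically in the rank. On noisy data, the list stays at one classifier until rank $\exp(\Theta(\sqrt{n/C}))$. A short and varied list therefore needs a different ordering, or a coarser notion of distinctness than distinct supports.

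We leave open the factor of two in Theorem 1, the shape of $\mathrm{Top}(K)$ for fixed $C$ and $0<\kappa<\infty$, and the extension of Theorem 2 to infinite-dimensional kernels.
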